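# A Short Proof of the Forbidden Tournament Theorem for the Distinguishing Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which patterns of pairwise preferences can arise when items have three features and each comparison is decided by the feature in which the two items differ most. Parhi and Rajkumar (2023) introduced this *Distinguishing Feature* (DF) model and showed, by a branching case analysis, that it cannot realize a certain tournament on 8 nodes. We give a short, self-contained proof with no case analysis. A realization would let us place the nodes on a circle so that all 3-cycles and one chosen 4-cycle run clockwise. The two diagonals of the 4-cycle then give a contradiction. As a by-product, the tournaments of the three-dimensional DF model are exactly the majority tournaments of three voters.

## 1. Introduction

We study the limits of a model for intransitive pairwise preferences. In the DF model each item has $d$ features, and the likely winner of a comparison is the item that leads in the feature with the largest gap. Parhi and Rajkumar (2023) show that three features can produce cycles of any length. Their main result, Theorem 5.4, is that three features cannot produce a particular 8-node tournament $\mathbf{T}^{forb}$.

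Their proof first establishes, by cases, that a 3-cycle needs all three features. It then searches through the assignments of features to edges. The search has six cases, most of which split again, and each branch follows forced assignments until it meets a conflict.

**Main Contributions:** We replace this search with two short steps. First, adding the features in pairs gives three rankings, and no edge points backward in more than one of them. Second, we wrap one ranking around a circle and ask on which side of two chords the nodes 3 and 8 lie. The proof uses no earlier result. It needs only 20 of the 28 edges, so it excludes all $2^8$ ways of orienting the remaining pairs. Separately, we prove a converse to the first step, which settles for $d=3$ the question of Parhi and Rajkumar about the exact class of realizable tournaments.

## 2. Related Work

**Prior work on the DF model:** The theorem, the tournament and the idea of labelling edges by their deciding features are due to Parhi and Rajkumar (2023). Theirs is the only earlier proof of the theorem that we know.

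**Prior work on three voters:** Eight-node obstructions are familiar in voting theory. Shepardson and Tovey (2009) used linear programming duality to find an 8-node tournament that no electorate supports by a two-thirds majority on every edge. Eggermont et al. (2013) showed by computer that every 7-node tournament is the majority relation of three voters. It is standard that each of three voters opposes exactly one edge of a majority 3-cycle; see Observation 1 of Brandt and Frank (2026). We use this idea and reprove it. To our knowledge, the DF model has not previously been connected to these results.

**Prior work on cycles and orderings:** Counting how often a directed cycle winds around a circular ordering is a known technique; see Bessy and Thomassé (2007). The closest combinatorial argument to ours is that of Gutin et al. (2024). In a study of feedback arc sets, they cover every edge of an 8-node digraph exactly twice with twelve 3-cycles and one 4-cycle. The cycles we use also form such a cover, so after Lemma 4.1 one could finish by their method, checking the forty edge–cycle incidences. We claim no novelty for this configuration of cycles. Our argument with two diagonals removes the need for that check.

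## 3. Problem Setting and Preliminaries

**Tournaments and Rankings:** A probability preference matrix $\mathbf{P}\in[0,1]^{n\times n}$ satisfies $P_{ij}+P_{ji}=1$, and $P_{ij}\ne 1/2$ for $i\neq j$. Its tournament $\mathbf{T}(\mathbf{P})$ has the edge $i\succ j$ when $P_{ij}>1/2$. We write $(x\,y\,z)$ for the directed cycle $x\succ y\succ z\succ x$, and similarly for longer cycles. A *ranking* is a linear ordering of the nodes. An edge $i\succ j$ is *forward* in a ranking if $i$ comes before $j$, and *backward* otherwise.

**The DF Model:** Item $i$ has an embedding $\mathbf{e}_i\in\mathbb{R}^d$. The pair $\{i,j\}$ is *decided* by the feature $k$ that maximizes $|e_{ik}-e_{jk}|$, and $P_{ij}=\phi(e_{ik}-e_{jk})$ for a link function $\phi$. We follow the two conventions of the proofs in Parhi and Rajkumar (2023, Appendix A).

- The item with the larger deciding feature wins. That is, $\phi(x)>1/2$ exactly when $x>0$, as for the logistic link.
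- Ties between features go to the larger index. Any other fixed priority reduces to this one by renumbering the features.

**Remark:** Some consistency in breaking ties is necessary for the theorem to be true. If ties could be resolved separately for each pair of items, the embeddings $\mathbf{e}_i=(i,-i,0)$ would realize every tournament.

**The Tournament $\mathbf{T}^{forb}$:** We use only the following edges.

| Node | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Beats | 2, 7, 8 | 3, 4 | 1, 5, 8 | 1, 5 | 2, 6, 8 | 1, 3 | 3, 5 | 4, 6, 7 |

*Table 1.* Twenty edges of $\mathbf{T}^{forb}$, in the original numbering. They are taken from the text of the original proof (Appendix A, "Proof of Theorem 3"), where each appears in the opening paragraphs or in Case 1, 2 or 5.

Three facts can be read from the table.

**(a)** The edge $3\succ 8$ forms a 3-cycle with both 6 and 7.

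**(b)** Each of the edges $2\succ3$, $2\succ4$ and $8\succ4$ forms a 3-cycle with both 1 and 5.

**(c)** $C=(1\,7\,5\,6)$ is a 4-cycle, and each of its edges forms a 3-cycle with 3 or with 8. These 3-cycles are $(1\,7\,3)$, $(7\,5\,8)$, $(5\,6\,3)$ and $(6\,1\,8)$.

## 4. Tournaments of the Three-Dimensional DF Model

We begin with the only property of the model that the main proof needs. All proofs are in the appendix.

**Lemma 4.1.** *If $\mathbf{P}$ satisfies the DF model with $d=3$, then there are three rankings such that every edge of $\mathbf{T}(\mathbf{P})$ is backward in at most one of them.*

The main result follows from this lemma and facts (a)–(c).

**Theorem 4.2.** *No tournament containing the edges of Table 1 equals $\mathbf{T}(\mathbf{P})$ for a matrix $\mathbf{P}$ that satisfies the DF model with $d=3$. In particular, $\mathbf{T}^{forb}$ is forbidden (Parhi and Rajkumar, 2023, Theorem 5.4).*

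The next statement is not needed for the theorem. It shows that Lemma 4.1 loses no information.

**Proposition 4.3.** *A tournament is realizable in the DF model with $d=3$ if and only if it is the majority relation of three rankings.*

**Remark:** By Proposition 4.3 and the result of Eggermont et al. (2013) quoted above, every tournament on at most 7 nodes is realizable. So $\mathbf{T}^{forb}$ has the fewest nodes possible. Brandt and Frank (2026, Theorem 1) prove that it is NP-complete to decide whether a tournament is the majority relation of three rankings. The same therefore holds for DF realizability with $d=3$.

## 5. Conclusion

Three distinguishing features produce the same tournaments as three voters. From this viewpoint, $\mathbf{T}^{forb}$ is forbidden for a visible reason: the sides of a quadrilateral force two nodes apart, while neither diagonal can separate them. It would be interesting to find a comparable description of the model for $d\ge4$.

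## A. Appendix

### Proof of Lemma 4.1

*Proof.* For each feature $k$, let $p<q$ be the other two features. Form the $k$-th ranking by sorting the items by decreasing $e_{ip}+e_{iq}$, breaking ties by decreasing $e_{iq}$ and then arbitrarily.

If $i\succ j$ is decided by $p$, then $e_{ip}-e_{jp}>|e_{iq}-e_{jq}|$, so $i$ has the larger sum. If it is decided by $q$, then $e_{iq}-e_{jq}\ge|e_{ip}-e_{jp}|$ and $e_{iq}>e_{jq}$, so $i$ has at least as large a sum and comes first in a tie. Hence an edge can be backward in the $k$-th ranking only if it is decided by $k$. □

### Proof of Theorem 4.2

*Proof.* Suppose that the tournament is realizable, and take the three rankings of Lemma 4.1. A directed cycle has a backward edge in every ranking, and no edge is backward in two rankings. So every 3-cycle has exactly one backward edge in each ranking. The 4-cycle $C$ has exactly one in some ranking, since otherwise it would need six edges.

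Write that ranking clockwise around a circle. Deleting the only backward edge of a cycle leaves a forward path through all its nodes. Thus **$C$ and every 3-cycle visit their nodes in clockwise order.**

If an edge $x\succ y$ forms a 3-cycle with both $u$ and $v$, then $u$ and $v$ both lie on the clockwise arc from $y$ to $x$. The chords $xy$ and $uv$ therefore do not cross, so $x$ and $y$ are on the same side of the chord $uv$. It follows that:

- by (a), the nodes 3 and 8 are on the same side of the chord joining 6 and 7;
- by (b), the nodes 3, 2, 4 and 8 are on the same side of the chord joining 1 and 5.

These chords are the two diagonals of $C=(1\,7\,5\,6)$. As neither separates 3 from 8, both nodes lie on the same one of the four arcs into which the nodes of $C$ cut the circle. This arc runs clockwise from $s$ to $t$ for some edge $s\succ t$ of $C$. Then neither $s,t,3$ nor $s,t,8$ is in clockwise order. But by (c), one of them is a 3-cycle, a contradiction. □

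### Proof of Proposition 4.3

*Proof.* In a realizable tournament, every edge is forward in at least two of the rankings of Lemma 4.1. So the tournament is their majority relation.

Conversely, take three rankings, and let $r_{ik}$ be the number of items after $i$ in the $k$-th ranking. Put

$$e_{ik}=\tfrac12\,(r_{i1}+r_{i2}+r_{i3})-r_{ik}.$$

The two coordinates of $\mathbf{e}_i$ other than the $k$-th then add up to $r_{ik}$.

Suppose that $i$ precedes $j$ in at least two rankings, and let $\alpha\ge\beta\ge\gamma$ be the coordinates of $\mathbf{e}_i-\mathbf{e}_j$ in sorted order. The three differences $r_{ik}-r_{jk}$, in sorted order, are

$$\alpha+\beta\;\ge\;\alpha+\gamma\;\ge\;\beta+\gamma.$$

At least two of them are positive, so $\alpha+\gamma>0$. Hence $\alpha$ is positive and exceeds the absolute value of every negative coordinate. The deciding feature therefore favours $i$, and the embeddings realize the majority relation. □
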